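# A threshold for the size of dual solutions of a nondifferentiable fractional programming problem

Claude

*Autonomous unpublished manuscript*

The dual of a fractional program with two support functions has a variable in each of the two convex sets. Let these sets be closed, lie in $\mathbb R^n$ with $n\ge2$, and contain the origin. Suppose that, whenever the optimal value is $z_0>0$, the variable belonging to the denominator can be bounded by $\kappa$ times a Lipschitz constant of the remaining data. The worst loss in this bound at another optimal value $z>0$ is shown to be governed by $\mu=\kappa|z-z_0|$. It is at most $1/(1-\mu)$ if $\mu<1$, between $n/2$ and $cn^{3/2}$ if $\mu=1$, and between $\mu^{n-2}$ and $c^n\mu^{n-2}$ if $\mu>1$, where $c$ depends only on $z_0/z$. The lower bounds are given by pairs of ellipsoids.

## Introduction

Let $C_1$ and $C_2$ be closed convex subsets of $\mathbb R^n$, each containing $0$, with support functions $s(\cdot|C_i)$. Let $-f$ and $g$ be real convex functions on $\mathbb R^n$, and let $h:\mathbb R^n\to\mathbb R^m$ be continuous and convex with respect to a closed convex cone $S$. Mond and Craven [9] studied the problem

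$$\text{(P):}\quad \underset{x\in X_0}{\text{maximize}}\ \ \frac{f(x)-s(x|C_1)}{g(x)+s(x|C_2)}\quad\text{subject to}\ \ -h(x)\in S .$$

Here $X_0$ is open and convex, the denominator is positive, and only points where both support functions are finite are considered. Their dual problem is

$$\text{(D):}\quad \underset{u\in X_0,\,z,y,v,w}{\text{minimize}}\ \ z\quad\text{subject to}\ \ z\ge0,\ y\in S^*,\ v\in C_1,\ w\in C_2,$$

$$0\in\partial(-f+zg)(u)+\partial(y^Th)(u)+v+zw, \tag{1}$$

$$-f(u)+zg(u)+y^Th(u)+(v+zw)^Tu\ge0, \tag{2}$$

where $S^*$ is the dual cone. For compact $C_1$ and $C_2$, their duality theorem gives $\max(\mathrm P)=\min(\mathrm D)$ whenever (P) attains a nonnegative maximum and satisfies a constraint qualification. This paper asks how far that existence statement can be improved to a bound on the dual solution.

The variables $v$ and $w$ enter (1) and (2) only through $v+zw$, in which the coefficient $z$ is the unknown optimal value. For $z>0$, denote by $k(z)$ the least constant such that every $p\in C_1+zC_2$ has a representation

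$$p=v+zw,\qquad v\in C_1,\quad w\in C_2,\quad \|w\|\le k(z)\|p\| . \tag{3}$$

Set $k(z)=\infty$ if there is no such constant. Norms are Euclidean, and $B(r)$ is the closed ball with centre $0$ and radius $r$. Theorem 1 identifies $k(z)$ as the best constant in a bound for the solutions of (D).

Since $z$ is not known in advance, it matters whether a bound established at one value carries over to another. Fix positive numbers $\kappa,z_0,z$ and an integer $n\ge2$, and set

$$\mu=\kappa|z-z_0|,\qquad \beta=\max\{1,z_0/z\}.$$

Let $R_n$ be the supremum of $k(z)/\kappa$ over all pairs $C_1,C_2\subset\mathbb R^n$ as above with $k(z_0)\le\kappa$. It is not evident that $R_n$ is finite. Theorems 2 and 3 will show that

$$\begin{aligned}
&R_n\le (1-\mu)^{-1}\ \text{ and }\ \lim_{n\to\infty}R_n=(1-\mu)^{-1}&&\text{if }\mu<1,\\
&n/2\le R_n\le192\,\beta\,n^{3/2}&&\text{if }\mu=1,\\
&\mu^{n-2}\le R_n\le(65\beta)^n\mu^{n-2}&&\text{if }\mu>1 .
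\end{aligned} \tag{4}$$

Thus a bound independent of the dimension holds exactly when $|z-z_0|<1/\kappa$. The loss is polynomial in $n$ at the ends of this interval, and exponential beyond them. The degree $n-2$ in $\mu$ is exact.

## Duality with bounds

**THEOREM 1.** *Let $z>0$.*

(a) *Let $k(z)<\infty$, let $(u,z,y,v,w)$ be feasible for* (D), *and let $-f+zg+y^Th$ have Lipschitz constant $\ell$ near $u$. Then $v$ and $w$ can be changed, keeping feasibility and keeping $u,z,y$, so that $\|w\|\le k(z)\ell$ and $\|v\|\le(1+zk(z))\ell$.*

(b) *If $0\le c<k(z)$, there is a problem* (P) *with the given $C_1,C_2$ and affine $f,g,h$, satisfying Slater's condition, for which $\max(\mathrm P)=\min(\mathrm D)=z$ and every optimal solution of* (D) *has $\|w\|>c\ell$. Here $\ell$ is the least Lipschitz constant of $-f+zg+y^Th$.*

**Proof.** By (1), $-(v+zw)$ is a subgradient of $-f+zg+y^Th$ at $u$. Hence $\|v+zw\|\le\ell$, and (a) follows from (3).

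For (b), choose $p\in C_1+zC_2$ such that $\|w\|>c\|p\|$ in every representation $p=v+zw$. Take $f(x)=z+p^Tx$, $g\equiv1$, $h\equiv-1$, $S=\mathbb R_+$ and $X_0=\mathbb R^n$, so that $\ell=\|p\|$. Since $p^Tx\le s(x|C_1)+zs(x|C_2)$, problem (P) has maximum $z$, at $x=0$. If the objective variable of (D) is written $\zeta$, then (1) and (2) become $p=v+\zeta w$ and $\zeta\ge z+y$. So $\min(\mathrm D)=z$, and every optimal solution has $p=v+zw$. □

## Lower bounds

**THEOREM 2.** *For $n\ge2$,*

$$R_n\ge\max\Big\{\mu^{n-2},\ \sum_{i=0}^{n-2}\Big(1-\frac{i}{n-1}\Big)\mu^i\Big\}. \tag{5}$$

*This remains true if $C_1$ and $C_2$ are required to be ellipsoids with centre $0$, so that $s(x|C_i)=(x^TA_ix)^{1/2}$ with $A_i$ positive definite.*

**Proof.** Let $J$ be the $n\times n$ matrix with ones just above the diagonal and zeros elsewhere. Choose $0<\kappa'<\kappa$, and set $T_0=\kappa'J(I-z_0\kappa'J)^{-1}$. This matrix is strictly upper triangular, and for every $\zeta>0$,

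$$W(\zeta):=T_0(I+\zeta T_0)^{-1}=\kappa'J\big(I+(\zeta-z_0)\kappa'J\big)^{-1}. \tag{6}$$

For $\eta>0$, let $\Delta$ be the diagonal matrix with entries $\eta+i\eta^2$ $(i=1,\dots,n)$, and let $T=T_0+\Delta$. The eigenvalues of $T$ are real and distinct, so $T=G\Delta G^{-1}$ for some real $G$. Define

$$A_1=GG^T,\qquad A_2=\eta\,G\Delta G^T=\eta\,TA_1 .$$

Both matrices are positive definite. Let $C_1$ and $C_2$ be the corresponding ellipsoids.

For $x\ne0$, the linear function $x^T(\cdot)$ has unique maximizers on $C_1$ and $C_2$, namely

$$v(x)=\frac{A_1x}{(x^TA_1x)^{1/2}},\qquad w(x)=\frac{A_2x}{(x^TA_2x)^{1/2}}=\gamma(x)\,Tv(x),$$

where $\gamma(x)=\eta\,(x^TA_1x/x^TA_2x)^{1/2}$ lies between $(1+n\eta)^{-1/2}$ and $1$. The boundary points of $C_1+\zeta C_2$ are the points $v(x)+\zeta w(x)$, and they have no other representation. Every other point of the sum is obtained by shrinking a boundary point towards $0$, and its representation may be shrunk with it. Therefore

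$$k(\zeta)=\max_{x\ne0}\frac{\|\gamma(x)Tv(x)\|}{\|(I+\zeta\gamma(x)T)v(x)\|}.$$

Now $v(x)$ takes every direction, and $\gamma(x)T\to T_0$ uniformly in $x$ as $\eta\downarrow0$. Hence $k(\zeta)\to\|W(\zeta)\|$.

Since $\|W(z_0)\|=\kappa'$, the condition $k(z_0)\le\kappa$ holds for small $\eta$. Thus $\kappa R_n\ge\|W(z)\|$. Expand (6) in powers of $J$, and let $\kappa'\uparrow\kappa$. Since $J$ is orthogonally similar to $-J$, the sign of $z-z_0$ does not matter, and

$$R_n\ge\|J+\mu J^2+\dots+\mu^{n-2}J^{n-1}\| .$$

Deleting the zero column and the zero row leaves an upper triangular matrix of order $n-1$, with entries $\mu^{j-i}$ for $j\ge i$. Its corner entry is the first term in (5). Its quadratic form at the unit vector with equal coordinates is the second. □

The second term in (5) equals $n/2$ if $\mu=1$, and tends to $(1-\mu)^{-1}$ as $n\to\infty$ if $\mu<1$. This gives all the lower bounds in (4).

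## Upper bounds

For general convex sets, $w$ is neither a linear function of $p$ nor uniquely determined by $p$, so there is no matrix to put in triangular form. The following lemma takes the place of that reduction. If $k(z)$ is large, it yields a long sequence of vectors, each of which nearly agrees with one fixed vector in all the earlier directions. Write

$$\sigma(\rho)=1+(\mu-1)\rho .$$

**LEMMA.** *Let $k(z_0)\le\kappa$ and $0<\Lambda<k(z)/\kappa$. Then there are a unit vector $t_0$ and a vector $\bar q$ in $\mathbb R^n$, satisfying*

$$\|\bar q\|\ge\mu\Lambda-1,\qquad |t_0^T\bar q|\le\beta, \tag{7}$$

*with the following property. If $0<\rho_1\le\dots\le\rho_N<\Lambda$, then each $\sigma(\rho_j)$ is positive, and there are unit vectors $t_1,\dots,t_N$ such that the vectors $q_j=\rho_jt_j$ satisfy*

$$|t_0^Tq_j|\le\beta,\qquad |t_i^T(\bar q-q_j)|\le6\beta\,\sigma(\rho_i)\qquad(1\le i\le j\le N). \tag{8}$$

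**Proof.** *Step 1: truncation.* Some nonzero $\hat p\in C_1+zC_2$ has no representation with $\|w\|\le\kappa\Lambda\|\hat p\|$. Multiplying both sets by the same positive number does not change $k$, so assume that $\|\hat p\|=1$. Set

$$C=C_2\cap B(\kappa\Lambda),\qquad M=C_1+zC,\qquad Q=C_1+z_0C .$$

Since $C$ is compact, $M$ and $Q$ are closed convex sets. Both contain $0$, and $\hat p\notin M$.

Let $p$ be the point of $M$ nearest to $\hat p$, and let $t_0=(\hat p-p)/\|\hat p-p\|$. Then $\|p\|\le1$, because projection onto $M$ is nonexpansive and fixes $0$. Write $p=\bar v+z\bar w$ with $\bar v\in C_1$ and $\bar w\in C$, and set $\bar q=\bar v+z_0\bar w$. Since $p$ maximizes $t_0^T(\cdot)$ over $M$, the points $\bar v,\bar w,\bar q$ maximize it over $C_1,C,Q$ respectively.

From $t_0^T\hat p>t_0^Tp$ it follows that $s(t_0|C_2)>s(t_0|C)$. Hence every maximizer of $t_0^T(\cdot)$ over $C$ has norm $\kappa\Lambda$, since one of smaller norm would be a local, and so a global, maximizer over $C_2$. In particular $\|p-\bar q\|=|z-z_0|\,\|\bar w\|=\mu\Lambda$. This gives the first part of (7).

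If $q\in Q$ and $\|q\|<\Lambda$, the hypothesis $k(z_0)\le\kappa$ gives

$$q=v+z_0w,\qquad v\in C_1,\quad w\in C,\quad\|w\|\le\kappa\|q\|<\kappa\Lambda . \tag{9}$$

This $w$ does not maximize $t_0^T(\cdot)$ over $C$. Therefore

$$t_0^T(\bar q-q)>0\qquad(q\in Q,\ \|q\|<\Lambda). \tag{10}$$

Define $\psi(x)=s(x|M)-x^Tp$. This function is convex, takes values in $[0,\infty]$, and vanishes at $t_0$. For any $x$, and any $v\in C_1$ and $w\in C$,

$$s(x|Q)-x^T(v+z_0w)\le\beta\,\big[s(x|M)-x^T(v+zw)\big], \tag{11}$$

because $s(x|C_1)-x^Tv$ and $s(x|C)-x^Tw$ are nonnegative, $\beta\ge1$, and $\beta z\ge z_0$. Taking $v=\bar v$ and $w=\bar w$ gives

$$x^T(q-\bar q)\le\beta\psi(x)\qquad(q\in Q). \tag{12}$$

Taking $x=t_0$ and $v=w=0$ in (11) gives $0\le t_0^T\bar q\le\beta t_0^Tp\le\beta$. This completes (7).

*Step 2: an invariant.* Let $Y$ be a polytope containing $0$, let $0<\tau\le\frac12$, and let $q\in Q$. Call $(Y,\tau,q)$ *admissible* if, for every $\xi\in Y$,

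$$\psi(t_0+2\tau\xi)\le2\tau, \tag{13}$$

$$(t_0+\tau\xi)^T(\bar q-q)\le2\beta\tau . \tag{14}$$

By Step 1, $(\{0\},\frac12,0)$ is admissible. Every admissible triple satisfies

$$|t_0^Tq|\le\beta,\qquad|\xi^T(\bar q-q)|\le2\beta\quad(\xi\in Y). \tag{15}$$

To see this, put $\xi=0$ in (14), obtaining $0\le t_0^T(\bar q-q)\le2\beta\tau\le\beta$. With $0\le t_0^T\bar q\le\beta$, this gives the first inequality. With (14), it gives $\xi^T(\bar q-q)\le2\beta$. Finally, (12) and (13) give $(t_0+2\tau\xi)^T(\bar q-q)\ge-2\beta\tau$, whence $\xi^T(\bar q-q)\ge-2\beta$.

*Step 3: extension.* Let $(Y,\tau,q)$ be admissible, and let $\rho>0$ satisfy $\|q\|\le\rho<\Lambda$. Write $\sigma=\sigma(\rho)$. It will be shown that $\sigma>0$, and that there is an admissible triple $(Y',\theta,\rho t)$ with

$$Y\subset Y',\qquad\|t\|=1,\qquad t=\sigma(\xi_1-2\xi_2)\ \text{ for some }\xi_1,\xi_2\in Y'. \tag{16}$$

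Consider the continuous function

$$\Gamma(\theta)=\min_{a\in Q\cap B(\rho)}\ \max_{\xi\in Y}\ (t_0+\theta\xi)^T(\bar q-a).$$

By (10) and compactness, $\Gamma(0)>0$. By (14), $\Gamma(\tau)\le2\beta\tau$. Choose $\theta\in(0,\tau]$ with $\Gamma(\theta)=2\beta\theta$. The minimax theorem for biaffine functions on compact convex sets gives a saddle point $(q',\xi_1)$. Set $x_1=t_0+\theta\xi_1$. Then

$$(t_0+\theta\xi)^T(\bar q-q')\le x_1^T(\bar q-q')=2\beta\theta\qquad(\xi\in Y), \tag{17}$$

and $q'$ maximizes $x_1^T(\cdot)$ over $Q\cap B(\rho)$. Also $\psi(x_1)\le\theta$, by (13), convexity, and $\psi(t_0)=0$.

The set $Q$ meets the interior of $B(\rho)$, so the normal cone to $Q\cap B(\rho)$ at $q'$ is the sum of the two normal cones ([10], Corollary 23.8.1). By (17), $q'$ does not maximize $x_1^T(\cdot)$ over $Q$. Hence $q'=\rho t$ with $\|t\|=1$, and there is $\delta>0$ such that $q'$ maximizes $x_2^T(\cdot)$ over $Q$, where

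$$x_2=x_1-\delta t .$$

Represent $q'=v+z_0w$ as in (9), and set

$$e=v+zw-p=\rho t+(z-z_0)w-p .$$

Then $-t^Te\le-\rho+\mu\rho+1=\sigma$. The points $v$ and $w$ maximize $x_2^T(\cdot)$ over $C_1$ and $C$, so $\psi(x_2)=x_2^Te$. Therefore

$$\begin{aligned}
2\beta\theta&\le s(x_1|Q)-x_1^Tq'&&\text{by (17)}\\
&\le\beta\,[\psi(x_1)-x_1^Te]&&\text{by (11)}\\
&=\beta\,[\psi(x_1)-\psi(x_2)-\delta\,t^Te]\\
&\le\beta\,[\theta-\psi(x_2)+\delta\sigma].
\end{aligned}$$

Thus $\theta+\psi(x_2)\le\delta\sigma$. It follows that $\sigma>0$, and that $\lambda=\theta/(\delta\sigma)$ lies in $(0,1]$.

Set $\xi_2=\frac12(\xi_1-t/\sigma)$, and let $Y'$ be the convex hull of $Y$ and $\xi_2$. Then (16) holds. By convexity, it suffices to check (13) and (14), with $\theta,q'$ in place of $\tau,q$, on $Y$ and at $\xi_2$.

On $Y$, (13) persists because $\theta\le\tau$ and $\psi(t_0)=0$, while (14) is (17). At $\xi_2$,

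$$t_0+2\theta\xi_2=(1-\lambda)x_1+\lambda x_2 ,$$

so that $\psi(t_0+2\theta\xi_2)\le(1-\lambda)\theta+\lambda\delta\sigma\le2\theta$. Moreover, $t_0+\theta\xi_2$ is a convex combination of $t_0$, $x_1$ and $x_2$. The inner product with $\bar q-q'$ is at most $2\beta\theta$ for the first two of these, by (17), and at most $0$ for the third. Hence $(Y',\theta,q')$ is admissible.

*Step 4: iteration.* Start from $(\{0\},\frac12,0)$, and apply Step 3 with $\rho_1,\dots,\rho_N$ in turn. This gives admissible triples $(Y_j,\tau_j,\rho_jt_j)$ with $Y_1\subset\dots\subset Y_N$. If $i\le j$, then $t_i=\sigma(\rho_i)(\xi_1-2\xi_2)$ for some $\xi_1,\xi_2\in Y_j$. Applying (15) to the $j$th triple gives (8). □

**THEOREM 3.** *Let $C_1$ and $C_2$ be closed convex sets in $\mathbb R^n$, $n\ge2$, each containing $0$, and let $k(z_0)\le\kappa$. Then*

$$\frac{k(z)}{\kappa}\le\begin{cases}(1-\mu)^{-1}&\text{if }\mu<1,\\[2pt] 192\,\beta\,n^{3/2}&\text{if }\mu=1,\\[2pt] (65\beta)^n\mu^{n-2}&\text{if }\mu>1.\end{cases}$$

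**Proof.** It suffices to prove the same bounds for every $\Lambda$ with $0<\Lambda<k(z)/\kappa$. Apply the Lemma. Subtracting the cases $(i,j)$ and $(i,i)$ of (8) gives

$$|t_i^Tq_j-\rho_i|\le12\beta\,\sigma(\rho_i)\qquad(1\le i\le j\le N). \tag{18}$$

*Suppose that $\mu<1$.* Since $\sigma(\rho)>0$ whenever $0<\rho<\Lambda$, it follows that $\Lambda\le(1-\mu)^{-1}$.

*Suppose that $\mu=1$,* so that $\sigma\equiv1$. Let $0<r<\Lambda$, $N=2n$, and $\rho_j=r(j/N)^{1/2}$. With $q_0=0$, (18) gives

$$\big|q_i^Tq_j-r^2\min\{i,j\}/N\big|\le12\beta r\qquad(0\le i,j\le N).$$

So the Gram matrix of the $N$ differences $q_j-q_{j-1}$ equals $(r^2/N)I+F$, where $F$ is symmetric and $|F_{ij}|\le48\beta r$. This Gram matrix has rank at most $n$. Hence $-r^2/N$ is an eigenvalue of $F$ with multiplicity at least $n$, and

$$n\,r^4/N^2\le\sum_{i,j}F_{ij}^2\le N^2(48\beta r)^2 .$$

Thus $r\le192\beta n^{3/2}$. Now let $r\uparrow\Lambda$.

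*Suppose that $\mu>1$.* Set $L=65\beta\mu$. If $\Lambda\le L^{n-1}/\mu$, there is nothing to prove. Otherwise take $N=n-1$ and $\rho_j=L^j/\mu$. Then $\rho_j\ge1$, so $\sigma(\rho_j)\le\mu\rho_j=L^j$. From (7), (8) and (18),

$$|t_i^T\bar q|\le7\beta L^i\quad(0\le i\le n-1),\qquad|t_i^Tq_j|\le13\beta L^i\quad(0\le i<j\le n-1).$$

The second inequality says that $|t_i^Tt_j|\le\frac15L^{1+i-j}$. In each row of the Gram matrix of $t_0,\dots,t_{n-1}$, the off-diagonal entries therefore have absolute sum at most $\frac25\cdot\frac{65}{64}<\frac12$. So all its eigenvalues exceed $\frac12$. These $n$ vectors thus form a basis of $\mathbb R^n$, and

$$\|\bar q\|^2\le2\sum_{i=0}^{n-1}(t_i^T\bar q)^2\le98\beta^2\sum_{i=0}^{n-1}L^{2i}\le100\beta^2L^{2n-2}.$$

By (7), $\mu\Lambda\le1+10\beta L^{n-1}\le11\beta L^{n-1}$. Hence $\Lambda\le(65\beta)^n\mu^{n-2}$. □

## Discussion and examples

Take $z_0=1$, $z=3$ and $\kappa=1$. By Theorems 1 and 2, there are positive definite matrices $A_1,A_2$ for which the objective functions

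$$\big[f(x)-(x^TA_1x)^{1/2}\big]\big/\big[g(x)+(x^TA_2x)^{1/2}\big]$$

behave as follows. Whenever $\min(\mathrm D)=1$, some optimal solution has $\|w\|\le\ell$. Yet for one problem with affine data and optimal value $3$, every optimal solution has $\|w\|>2^{n-3}\ell$. So exponential loss already occurs in the class studied by Mond [8]. By Theorem 3, no closed convex sets containing $0$ can give a loss greater than $130^n$ at these parameters.

The factor $\beta$ in Theorem 3 cannot be omitted. If $C_1=\{0\}$ and $C_2=B(1)$, then $k(z)=1/z$, which is unbounded as $z\downarrow0$ while $\mu$ remains bounded.

Later work on duality for fractional programs, such as Boţ, Hodrea and Wanka [4] and Sun, Long and Tang [11], gives regularity conditions for the existence of dual variables. Bounded decompositions of the kind (3) go back to Jameson's property (G) for pairs of cones [6]. Their relation to error bounds was developed by Bauschke, Borwein and Li [3], and for general convex sets by Bakan, Deutsch and Li [2]. For cones, $zk(z)$ is constant, so the present question does not arise. I know of no earlier bound for $k(z)$ in terms of $k(z_0)$, $z_0$, $z$ and $n$ for general convex sets.

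The three cases of (4) have known counterparts for the resolvent of a matrix. These are the Neumann series, the bound of order $n$ due to Davies and Simon [5], and the inequality $\|T^{-1}\|\le\|T\|^{n-1}/|\det T|$ (see [7]). The Jordan block used in Theorem 2 is the standard example of a large resolvent [12]. The rank estimate used for $\mu=1$ is also standard (see [1]). What is added here is the realization of the matrix example by support functions, and the Lemma, which removes linearity altogether.

The same estimates apply to gradients of convex functions.

**COROLLARY.** *Let $\varphi_1$ and $\varphi_2$ be differentiable convex functions on $\mathbb R^n$, and let $\Phi=\varphi_1+z_0\varphi_2$ attain its minimum. If $\kappa\ge1/z_0$ and $\|\nabla\varphi_2\|\le\kappa\|\nabla\varphi_1+z_0\nabla\varphi_2\|$ everywhere, then*

$$\|\nabla\varphi_2\|\le\kappa R_{n+1}\|\nabla\varphi_1+z\nabla\varphi_2\|\quad\textit{everywhere.}$$

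**Proof.** Both gradients vanish at a minimizer of $\Phi$. Assume that this point is $0$, and that $\varphi_i(0)=0$. The conjugates $\varphi_i^*$ are then nonnegative and vanish at $0$. For $\varepsilon>0$, let $C_i\subset\mathbb R^{n+1}$ be the epigraph of $\varepsilon\varphi_i^*$. The point

$$c_i(x)=\big(\nabla\varphi_i(x),\ \varepsilon\varphi_i^*(\nabla\varphi_i(x))\big)$$

is the only maximizer of $(\varepsilon x,-1)^T(\cdot)$ over $C_i$.

The set $C_1+z_0C_2$ lies in the epigraph of $\varepsilon\Phi^*$. A point $(q,r)$ of that epigraph with $q=\nabla\Phi(x)$ has a representation $v+z_0w$ with $v\in C_1$ and $w=c_2(x)$. The last coordinate of $w$ lies in $[0,r/z_0]$, so $\|w\|\le\kappa\|(q,r)\|$. Such points are dense in the epigraph, because the range of $\nabla\Phi$ contains the relative interior of $\operatorname{dom}\Phi^*$ ([10], Theorems 23.4 and 23.5). Since $C_1$ and $C_2$ are closed, these bounded representations pass to limits. Hence $k(z_0)\le\kappa$.

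The point $c_1(x)+zc_2(x)$ has only one representation in $C_1+zC_2$. Therefore $\|c_2(x)\|\le\kappa R_{n+1}\|c_1(x)+zc_2(x)\|$. Let $\varepsilon\downarrow0$. □

Two quantities are not determined by (4). For $\mu=1$, the order of growth of $R_n$ is shown only to lie between $n$ and $n^{3/2}$. For $\mu>1$, the base of the exponential is shown only to lie between $\mu$ and $65\beta\mu$.

## References

[1] N. Alon, "Perturbed identity matrices have high rank: proof and applications", *Combin. Probab. Comput.* 18 (2009), 3-15.

[2] A. Bakan, F. Deutsch and W. Li, "Strong CHIP, normality, and linear regularity of convex sets", *Trans. Amer. Math. Soc.* 357 (2005), 3831-3863.

[3] H.H. Bauschke, J.M. Borwein and W. Li, "Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization", *Math. Program.* 86 (1999), 135-160.

[4] R.I. Boţ, I.B. Hodrea and G. Wanka, "Farkas-type results for fractional programming problems", *Nonlinear Anal.* 67 (2007), 1690-1703.

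[5] E.B. Davies and B. Simon, "Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle", *J. Approx. Theory* 141 (2006), 189-213.

[6] G.J.O. Jameson, "The duality of pairs of wedges", *Proc. London Math. Soc.* (3) 24 (1972), 531-547.

[7] T. Kato, *Perturbation theory for linear operators* (Springer-Verlag, Berlin, 1966).

[8] B. Mond, "A class of nondifferentiable fractional programming problems", *Z. Angew. Math. Mech.* 58 (1978), 337-341.

[9] B. Mond and B.D. Craven, "A duality theorem for a nondifferentiable nonlinear fractional programming problem", *Bull. Austral. Math. Soc.* 20 (1979), 397-406.

[10] R.T. Rockafellar, *Convex analysis* (Princeton University Press, Princeton, New Jersey, 1970).

[11] X. Sun, X.-J. Long and L. Tang, "Regularity conditions and Farkas-type results for systems with fractional functions", *RAIRO Oper. Res.* 54 (2020), 1369-1384.

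[12] L.N. Trefethen and M. Embree, *Spectra and pseudospectra* (Princeton University Press, Princeton, New Jersey, 2005).
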